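# Instrumental variables: Dimension-free bounds and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove finite-sample bounds for the classical just-identified instrumental variable estimator that have no explicit dependence on the number of endogenous or exogenous covariates. The noise is centered given the instruments and may be heteroskedastic. Our bounds keep the leading term obtained by Xia, Wainwright and Newey, and replace their remainder by one that is optimal up to constants. With $d$ strong instruments, the remainder for a single coefficient falls from $d/\sqrt n$ to $\sqrt{d/n}$, and the usual sandwich interval is valid in balanced designs when $d=o(n)$. The governing quantity is the trace of the inverse concentration matrix. The classical rate persists while this trace stays below one, and the threshold one is sharp.

## 1 Introduction

When regressors are correlated with the noise, least squares converges to the wrong limit. The method of instrumental variables (IV) repairs this defect by using auxiliary measurements that move the regressors but not the noise. It goes back to Wright [Wri28] and is now a basic tool of causal inference [AK91]. Early applications had one or two endogenous regressors. Models with several treatments, interactions or series expansions can have many.

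Most theory holds the number of endogenous regressors fixed. This includes higher-order expansions [Nag59], weak instrument asymptotics [SS97, SY05], and asymptotics with many instruments or controls [Bek94, EK18]. Exact distributions are known for homoskedastic Gaussian errors [Phi80]. For least squares with a fixed design, by contrast, small leverages suffice for asymptotic normality in any dimension [Hub73].

The closest work to ours is that of Xia, Wainwright and Newey [XWN24]. They bound the rescaled error of a linear function of the IV estimate by its asymptotic prediction plus a remainder. In dimension $d$, the remainder is typically of order $d/\sqrt n$, so that it is negligible only when $d^2\ll n$.

Lin et al. [LSM+24] study this quadratic barrier for general $Z$-estimators. After subtracting a bias term, or after a jackknife correction, their remainder is $\sqrt{d/n}+d^{3/2}/n$ up to logarithms. For misspecified least squares, bias correction reaches $d=o(n^{2/3})$ [CKR23], and higher-order debiasing reaches $d\log^2 n=o(n)$ [CK26]. These results leave open how far the unmodified IV estimator can go in the standard model, where the noise has mean zero given the instruments.

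### 1.1 Our contributions

We answer this question in terms of a number $\chi_n$, which for a linear homoskedastic first stage is the trace of the inverse concentration matrix.

Theorem 1 bounds the distance between the IV error and its linearization, with exponential tails, whenever $\chi_n$ is bounded away from one from below. A product of two traces in the remainder of [XWN24] becomes the trace of a product. Theorem 2 gives a version that requires only two moments. Proposition 1 shows that the remainder, the threshold $\chi_n=1$ and the range of confidence levels are all sharp. Corollary 1 justifies the sandwich interval at its usual critical value, with exogenous covariates allowed.

These gains use structure that [XWN24] does not assume. Given the instruments, our observations are independent, the noise is centered, and the covariates have bounded covariance. Some such restriction is necessary: under the unconditional moment condition alone, even least squares can have rescaled bias of order $d/\sqrt n$ [CKR23]. Section 3.1.2 explains what our results give in that setting.

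The proof reveals the observations one at a time, replacing those not yet seen by their means. It uses the rank-one updates of recursive IV estimation [LS83] and the Gaussian smoothing method of Catoni and Giulini [CG17], in its time-uniform form [CWR23]. The key step shows that eliminating a small block of observations leaves a problem with smaller $\chi_n$, provided that $\chi_n<1$.

### 1.2 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and spectral norms. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$; see [Ver18, Chapter 2] for their standard properties. For a positive semidefinite matrix $P$ and $t\ge1$, set
$$\mathsf R_t(P):=\sqrt{\operatorname{tr}P}+\sqrt{t\|P\|_{\rm op}}.$$
Positive constants $c,C$ may change from line to line. They never depend on the sample size or on any dimension.

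### 1.3 Paper organization

Section 2 describes the model. Section 3 states the error bounds, their sharpness and the confidence intervals. Section 4 discusses open questions. All proofs are in the appendices.

## 2 Background

### 2.1 Standard instrumental variables

We observe triples $(y_i,X_i,Z_i)\in\mathbb R\times\mathbb R^D\times\mathbb R^D$ for $i=1,\dots,n$. The instruments $Z_i$ are treated as fixed; if they are random, all statements are conditional on them. The model is
$$y_i=\langle X_i,\theta^*\rangle+\varepsilon_i,\qquad X_i=\pi_i+V_i,\qquad \pi_i:=\mathbb E X_i .$$
The means $\pi_i$ need not be linear in $Z_i$. We assume that $\Gamma:=\frac1n\sum_iZ_i\pi_i^T$ is invertible. With $\widehat\Gamma:=\frac1n\sum_iZ_iX_i^T$, the IV estimate is $\widehat\theta:=\widehat\Gamma^{-1}\frac1n\sum_iZ_iy_i$.

Our conditions involve a matrix $\Omega\succeq0$ and scalars $\sigma_i>0$ and $K\ge1$.

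**(A1)** The pairs $(V_i,\varepsilon_i)$ are independent across $i$ and have mean zero, with $\operatorname{cov}(V_i)\preceq\Omega$ and $\mathbb E\varepsilon_i^2\le\sigma_i^2$.

**(A2)** For all $i$ and $x$, we have $\|\langle x,V_i\rangle\|_{\psi_2}\le K\sqrt{x^T\Omega x}$ and $\|\varepsilon_i\|_{\psi_2}\le K\sigma_i$.

The dependence between $V_i$ and $\varepsilon_i$ is arbitrary, and their law may vary with $i$. Define
$$G_n:=\frac1{\sqrt n}\sum_{i=1}^n\Gamma^{-1}Z_i\varepsilon_i,\qquad H:=\frac1n\sum_{i=1}^n\Gamma^{-1}Z_iZ_i^T\Gamma^{-T},\qquad L:=\frac1n\sum_{i=1}^n\sigma_i^2\,\Gamma^{-1}Z_iZ_i^T\Gamma^{-T}.$$
The vector $G_n$ is the classical linearization of $\sqrt n(\widehat\theta-\theta^*)$. When $\sigma_i^2=\mathbb E\varepsilon_i^2$, its covariance is the sandwich matrix $L$.

### 2.2 Exogenous covariates and instrument strength

A model with $d$ endogenous and $p$ exogenous covariates has $D=d+p$, with the exogenous covariates appearing in both $X_i$ and $Z_i$. The corresponding entries of $V_i$ vanish, so $\Omega$ can be taken to be zero outside a $d\times d$ block.

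We measure the weakness of the instruments by
$$\Lambda_n:=\tfrac1n\,\Omega^{1/2}H\,\Omega^{1/2},\qquad \chi_n:=\operatorname{tr}\Lambda_n,\qquad \lambda_n:=\|\Lambda_n\|_{\rm op}.$$
Both scalars are invariant under invertible linear changes of the covariates or instruments. For a linear homoskedastic first stage, the nonzero block of $\Lambda_n$ is the inverse of the concentration matrix, with the exogenous covariates partialled out. The usual weak instrument diagnostics [SY05] concern its largest eigenvalue $\lambda_n$. Strong instruments have $\lambda_n\asymp1/n$ and $\chi_n\asymp d/n$.

## 3 Main results

### 3.1 Non-asymptotic bounds for linear functions

Fix a matrix $U\in\mathbb R^{D\times k}$. Theorem 2 of [XWN24], whose case $U=I$ corresponds to their Theorem 1, states that with probability at least $1-\delta$,
$$\sqrt n\,\|U^T(\widehat\theta-\theta^*)\|_2\le\Psi_n(U;\delta)+\|U^T(\widehat\Gamma^{-1}\Gamma-I)\|_{\rm op}\,\Psi_n(I;\delta).\tag{1}$$
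Here $\Psi_n(U;\delta)$ is their high-probability bound on $\|U^TG_n\|_2$.

#### 3.1.1 A dimension-free bound

**Theorem 1.** *Assume (A1) and (A2), and let $\chi_n\le\bar\chi<1$. There are constants $c,C$, depending only on $(K,\bar\chi)$, such that the following holds for any $U$ and any $t\ge1$ with $t\lambda_n\le c$. With probability at least $1-e^{-t}$, the matrix $\widehat\Gamma$ is invertible and*
$$\big\|U^T\{\sqrt n(\widehat\theta-\theta^*)-G_n\}\big\|_2\le\frac C{\sqrt n}\;\mathsf R_t(U^THU)\;\mathsf R_t(\Omega^{1/2}L\,\Omega^{1/2}).\tag{2}$$

See Appendix A for the proof.

**Some remarks:** Any bound on $\|U^TG_n\|_2$ transfers to the IV error with constant one. Thus (2) replaces the second term of (1) by a deterministic quantity.

To compare the two, take a vector $U=u$, a fixed confidence level and $\operatorname{cov}(V_i)=\Omega$. To first order, the random factor in (1) is $\|u^T(\Gamma^{-1}\widehat\Gamma-I)\|_2$, which has mean square $u^THu\operatorname{tr}(\Omega)/n$. The remainders in (1) and (2) therefore scale as
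$$\sqrt{\frac{u^THu\;\operatorname{tr}(\Omega)\operatorname{tr}(L)}n}\qquad\text{and}\qquad\sqrt{\frac{u^THu\;\operatorname{tr}(\Omega L)}n},$$
respectively. The second is never larger. In a well-conditioned problem they are $\sqrt{d(d+p)/n}$ and $\sqrt{d/n}$.

If the $\sigma_i$ are all of the same order, the right side of (2) is at most $C\sqrt{\chi_n+t\lambda_n}\;\mathsf R_t(U^TLU)$. Every linear function is then estimated at the Gaussian rate $\mathsf R_t(U^TLU)/\sqrt n$ throughout the range of the theorem.

The gain can be unbounded even for $U=I$. Suppose that $V_i\sim N(0,I_d)$ and that one instrument is weaker than the rest, with $\Lambda_n=\operatorname{diag}(d^{-1/2},d^{-3/2},\dots,d^{-3/2})$. The first row of $\Gamma^{-1}\widehat\Gamma-I$ has norm of order $d^{1/4}$, and the other rows form a matrix of norm $O_p(d^{-1/4})$. By the Sherman–Morrison formula, the second term of (1) is of order $d^{1/4}$ times the first. In (2), the corresponding ratio is $O(d^{-1/4})$.

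#### 3.1.2 Weaker assumptions

At a fixed confidence level, two moments are enough.

**Theorem 2.** *Assume only (A1). There are universal constants $c,C$ such that the following holds for any $U$ and any $\delta\in(0,1)$ with $\chi_n\le c\delta$. With probability at least $1-\delta$, the matrix $\widehat\Gamma$ is invertible and*
$$\big\|U^T\{\sqrt n(\widehat\theta-\theta^*)-G_n\}\big\|_2\le\frac C\delta\sqrt{\frac{\operatorname{tr}(U^THU)\operatorname{tr}(\Omega L)}n}.$$

See Appendix A.4 for the proof. A condition of the form $\chi_n\lesssim\delta$ is needed here. For $n=D=1$, $Z_1=1$ and $X_1$ Bernoulli with mean $1/(1+\chi)$, we have $\chi_n=\chi$, and $\widehat\Gamma=0$ with probability $\chi/(1+\chi)$.

**Without conditional exogeneity:** Suppose that the triples are independent but satisfy only the unconditional restriction $\mathbb E[Z_i\varepsilon_i]=0$. Let $\bar\theta$ be the IV estimate computed from $(\mathbb E[y_i\mid Z_i],\pi_i,Z_i)$. Then
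$$\widehat\theta-\bar\theta=\widehat\Gamma^{-1}\frac1n\sum_iZ_i\bar\varepsilon_i,\qquad \bar\varepsilon_i:=y_i-\mathbb E[y_i\mid Z_i]-\langle V_i,\bar\theta\rangle .$$
The $\bar\varepsilon_i$ are centered given the instruments, so Theorems 1 and 2 apply to $\widehat\theta-\bar\theta$ with this noise. The other piece, $\bar\theta-\theta^*$, is an IV error with noise $\mathbb E[\varepsilon_i\mid Z_i]$, to which the unconditional form of (1) applies. The larger remainder thus affects only the misspecified part of the noise.

### 3.2 Sharpness of the bounds

By the *Gaussian model* we mean that $V_i\sim N(0,\Omega)$ and $\varepsilon_i\sim N(0,\sigma_i^2)$, all independent. The *isotropic ensemble* with parameter $\chi>0$ is the special case
$$D=d,\qquad \frac1n\sum_iZ_iZ_i^T=I,\qquad \pi_i=Z_i,\qquad \sigma_i=1,\qquad \Omega=\frac{\chi n}d\,I.$$
It has $L=I$, $\chi_n=\chi$ and $\lambda_n=\chi/d$.

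**Proposition 1.** *There is a universal $c>0$ for which the following hold.*

*(a) In the Gaussian model, take any design, any $U$ and any $t\ge1$ with $\chi_n+t\lambda_n\le c$. With probability at least $ce^{-t}$, the reverse of inequality (2) holds with $C=1/32$.*

*(b) In the isotropic ensemble, $\sqrt n(\widehat\theta_1-\theta_1^*)$ is distributed as $N(0,v_d)$ given the covariates. If $\chi$ is fixed and $d\to\infty$, then $\mathbb P(v_d\ge v)\to1$ for every $v<1/(1-\chi)_+$. In particular, for $\chi\ge1$, the error $\sqrt n|\widehat\theta_1-\theta^*_1|$ diverges in probability.*

*(c) In the isotropic ensemble with $d=1$ and $\lambda_n\le1$, let $t\ge4/\lambda_n$. Then $\sqrt n|\widehat\theta-\theta^*|\ge e^{t/2}$ with probability at least $ce^{-t}$.*

See Appendix D for the proof.

In part (b) we have $\lambda_n\to0$, so a diverging smallest eigenvalue of the concentration matrix does not ensure the classical rate. In the same ensemble, $\|\Gamma^{-1}\widehat\Gamma-I\|_{\rm op}\to2\sqrt\chi$, so an argument requiring this norm to be below one stops at $\chi=1/4$. Our threshold corresponds instead to the spectral radius, which is asymptotically at most $\sqrt\chi$ [Gem86].

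### 3.3 Computable confidence intervals

For $u\ne0$, the sandwich variance estimate is
$$\widehat s^{\,2}:=\frac1n\sum_i(u^T\widehat\Gamma^{-1}Z_i)^2\,\widehat\varepsilon_i^{\,2},\qquad\text{where }\widehat\varepsilon_i:=y_i-\langle X_i,\widehat\theta\rangle.$$
Define the maximal leverage
$$\ell_n:=\max_i\,\max\Big\{Z_i^T\Big(\sum_jZ_jZ_j^T\Big)^{-1}Z_i,\ \frac{\pi_i^TH\pi_i}n\Big\}.$$
The two entries coincide for a linear first stage.

**Corollary 1.** *Assume (A1) and (A2), with $\sigma_i^2=\mathbb E\varepsilon_i^2$ and $\max_i\sigma_i\le K\min_i\sigma_i$. There are constants $c,C$, depending only on $K$, such that if $\lambda_n\log(en)\le c$, then*
$$\sup_{x\in\mathbb R}\Big|\mathbb P\Big(\frac{\sqrt n\,\langle u,\widehat\theta-\theta^*\rangle}{\widehat s}\le x\Big)-\Phi(x)\Big|\le C(\chi_n+\ell_n)^{1/3}.$$
*Here $\Phi$ is the standard normal distribution function, and the ratio is set to zero when undefined.*

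See Appendix B for the proof.

For strong instruments and $\ell_n=O(D/n)$, the interval $\langle u,\widehat\theta\rangle\pm1.96\,\widehat s/\sqrt n$ has asymptotic coverage $95\%$ whenever $D=o(n)$. The multivariate intervals of [XWN24] require either $d^2=o(n)$ or a critical value that grows with $d$. A leverage condition is needed for this variance estimate even in least squares [CJN18].

## 4 Discussion

Under conditional exogeneity, the IV estimator faces no quadratic barrier. Its accuracy is governed by $\chi_n$, while $\lambda_n$ determines how far into the tails the guarantee extends.

Several questions remain. Our constants deteriorate rapidly as $\bar\chi\to1$, whereas Proposition 1(b) only forces growth of order $(1-\bar\chi)^{-1/2}$. We have not identified the limiting distribution when $\chi_n$ converges to a point of $(0,1)$. The over-identified case also remains open, since two-stage least squares has an additional many-instrument bias.

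## References

[AK91] J. Angrist and A. Krueger. Does compulsory school attendance affect schooling and earnings? *Quart. J. Econ.*, 1991.

[Bek94] P. Bekker. Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*, 1994.

[CG17] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

[CJN18] M. Cattaneo, M. Jansson and W. Newey. Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.*, 2018.

[CK26] W. Chang and A. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

[CKR23] W. Chang, A. Kuchibhotla and A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

[CWR23] B. Chugg, H. Wang and A. Ramdas. A unified recipe for deriving (time-uniform) PAC-Bayes bounds. *J. Mach. Learn. Res.*, 2023.

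[DS07] R. B. Dozier and J. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.*, 2007.

[EK18] K. Evdokimov and M. Kolesár. Inference in instrumental variable regression analysis with heterogeneous treatment effects. Working paper, 2018.

[Gem86] S. Geman. The spectral radius of large random matrices. *Ann. Probab.*, 1986.

[Hub73] P. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.*, 1973.

[LS83] L. Ljung and T. Söderström. *Theory and Practice of Recursive Identification.* MIT Press, 1983.

[LSM+24] L. Lin, F. Su, W. Mou, P. Ding and M. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

[Nag59] A. Nagar. The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations. *Econometrica*, 1959.

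[Phi80] P. Phillips. The exact distribution of instrumental variable estimators in an equation containing $n+1$ endogenous variables. *Econometrica*, 1980.

[SS97] D. Staiger and J. Stock. Instrumental variables regression with weak instruments. *Econometrica*, 1997.

[SY05] J. Stock and M. Yogo. Testing for weak instruments in linear IV regression. In *Identification and Inference for Econometric Models*, 2005.

[Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[Wri28] P. Wright. *The Tariff on Animal and Vegetable Oils.* Macmillan, 1928.

[XWN24] E. Xia, M. Wainwright and W. Newey. Instrumental variables: A non-asymptotic viewpoint. arXiv:2410.02015.

## A Proof of Theorems 1 and 2

### A.1 Main argument

We may assume that $\Omega=I$. Indeed, (A1) and (A2) remain true with $\Omega+sI$ in place of $\Omega$, and our bounds are continuous as $s\downarrow0$. After slightly changing $c$ and $\bar\chi$, it therefore suffices to treat invertible $\Omega$. The substitution $X_i\mapsto\Omega^{-1/2}X_i$, $\theta^*\mapsto\Omega^{1/2}\theta^*$, $U\mapsto\Omega^{-1/2}U$ then leaves all claims unchanged.

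Let $a_i:=\Gamma^{-1}Z_i/n$, $A:=[a_1,\dots,a_n]$ and $S:=\operatorname{diag}(\sigma_i)$. Define
$$E:=\sum_ia_iV_i^T,\qquad M:=(I+E)^{-1},\qquad \xi:=A\varepsilon=G_n/\sqrt n.$$
Then $\widehat\theta-\theta^*=M\xi$, $AA^T=H/n$ and $AS^2A^T=L/n$. In particular, $\chi_n=\|A\|_F^2$ and $\lambda_n=\|A\|_{\rm op}^2$.

For $t\ge1$, introduce the matrix norm
$$\mathsf N(Y)=\mathsf N_t(Y):=\|Y\|_F+\sqrt t\,\|Y\|_{\rm op}.$$
We write "w.h.p." for "with probability at least $1-Ce^{-t}$". From now on, $A$ may be any deterministic matrix. Our goal is to show that, for fixed matrices $U$ and $B$, w.h.p. the inverse $M$ exists and
$$\mathsf N\big(U^T(M-I)B\big)\le C\,\mathsf N(U^TA)\,\mathsf N(B),\tag{3}$$
$$\|U^T(M-I)\xi\|_2\le C\,\mathsf N(U^TA)\,\mathsf N(AS).\tag{4}$$
Inequality (4) at level $t+\log C$, multiplied by $\sqrt n$, gives Theorem 1.

We use three lemmas. The first is proved in Appendix C.

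**Lemma 1.** *Let $\zeta_j$ be random vectors adapted to a filtration $(\mathcal F_j)$, with conditional means $m_j:=\mathbb E[\zeta_j\mid\mathcal F_{j-1}]$. Suppose that, given $\mathcal F_{j-1}$, we have $\|\langle v,\zeta_j\rangle\|_{\psi_2}\le\tau$ for all unit vectors $v$. Let the vectors $x_j$ and matrices $B_j$ be $\mathcal F_{j-1}$-measurable, and fix $\alpha,\beta\ge0$. With probability at least $1-2e^{-t}$, every $k$ for which*
$$\mathsf N([x_1,\dots,x_k])\le\alpha,\qquad\max_{j\le k}\mathsf N(B_j)\le\beta,\qquad\sum_{j\le k}\|m_j\|_2^2\le\tau^2\tag{5}$$
*satisfies $\mathsf N\big(\sum_{j\le k}x_j\zeta_j^TB_j\big)\le C\tau\alpha\beta$, where $C$ is universal.*

On vectors, $\mathsf N$ is a fixed multiple of the Euclidean norm. So if the $B_j$ are vectors with $\|B_j\|_2\le\beta$, the conclusion reads $\|\sum_{j\le k}x_j\langle\zeta_j,B_j\rangle\|_2\le C\tau\alpha\beta$. We call this the *vector form*; it includes scalar $\zeta_j$ with $B_j=1$. In particular, for any fixed matrix $Y$, w.h.p.
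$$\|Y\varepsilon\|_2\le C\,\mathsf N(YS).\tag{6}$$

The constants in the next two lemmas depend only on $K$.

**Lemma 2.** *If $\mathsf N(A)\le c$, then for any fixed $U$ and $B$, w.h.p. $M$ exists and (3) and (4) hold.*

**Lemma 3.** *Let $0<\eta\le c$. Suppose that $\|A\|_F\le\eta$, $\|B\|_F\le1$ and $\sqrt t\max\{\|A\|_{\rm op},\|B\|_{\rm op}\}\le\eta^2$. Then w.h.p.*
$$\|MB\|_F^2\le(1+\|A\|_F^2)\|B\|_F^2+C_0\eta^3\qquad\text{and}\qquad\sqrt t\,\|MB\|_{\rm op}\le1.$$

**Induction on the trace.** Let $\mathcal P(x)$ be the following statement: there are constants $c_x\le1$ and $C$ such that, for all $t\ge1$ and all $A,U,B$ with $\|A\|_F^2\le x$ and $t\|A\|_{\rm op}^2\le c_x$, w.h.p. $M$ exists and (3) and (4) hold. We must prove $\mathcal P(\bar\chi)$.

Fix $\eta\le1/2$, depending only on $(K,\bar\chi)$, so small that $2\eta$ is below the constants $c$ of Lemmas 2 and 3, and
$$C_0\eta^3\le g:=(1-\bar\chi)\eta^2/4.$$
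Lemma 2 gives $\mathcal P(\eta^2)$. It suffices to show that, for $x\ge\eta^2$, $\mathcal P(x)$ implies $\mathcal P(\min\{x+g,\bar\chi\})$, since at most $\lceil1/g\rceil$ such steps are needed.

Put $t':=t/c_x$. Suppose that $\eta^2<\|A\|_F^2\le\min\{x+g,\bar\chi\}$ and $t'\|A\|_{\rm op}^2\le\eta^4$. Each column has squared norm at most $\eta^2/2$, so we can split $A=[A_1,A_2]$ with $\eta^2/2\le\|A_1\|_F^2\le\eta^2$. Split $S$ and $\varepsilon$ in the same way.

Let $M^{(1)}$ and $\xi_1$ be the versions of $M$ and $\xi$ for the first block, and set $A':=M^{(1)}A_2$. Lemma 3 at level $t'$ gives, w.h.p.,
$$\|A'\|_F^2\le\|A\|_F^2-(1-\bar\chi)\|A_1\|_F^2+g\le\|A\|_F^2-g\le x,\qquad t\|A'\|_{\rm op}^2\le c_x.$$
Conditionally on the first block, $\mathcal P(x)$ therefore applies to the second block with coefficient matrix $A'$. Let $M'$ and $\xi':=A'\varepsilon^{(2)}$ be the associated inverse and linear term. Factoring $I+E$ gives $M=M'M^{(1)}$, whence
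$$M-I=(M'-I)M^{(1)}+(M^{(1)}-I),\tag{7}$$
$$(M-I)\xi=(M'-I)\xi'+(M'-I)M^{(1)}\xi_1+(M^{(1)}-I)\xi_1+(A'-A_2)\varepsilon^{(2)}.\tag{8}$$

Note that $\mathsf N_t\le\mathsf N_{t'}\le c_x^{-1/2}\mathsf N_t$ and $\mathsf N_{t'}(A)\le2$. Lemma 2 for the first block, together with (6), gives w.h.p.
$$\mathsf N(U^TA')\le C\mathsf N(U^TA),\qquad\mathsf N(M^{(1)}B)\le C\mathsf N(B),\qquad\mathsf N(A'S_2)+\|M^{(1)}\xi_1\|_2\le C\mathsf N(AS),$$
$$\mathsf N\big(U^T(A'-A_2)S_2\big)\le C\,\mathsf N(U^TA)\,\mathsf N(AS).$$

To obtain (3), apply $\mathcal P(x)$ to the first term of (7) and Lemma 2 to the second. To obtain (4), bound the four terms of (8), in order, by:

- inequality (4) for the second block;
- inequality (3) for the second block, with $B=M^{(1)}\xi_1$;
- inequality (4) for the first block;
- inequality (6), conditionally on the first block.

This completes the induction. ∎

### A.2 Proof of Lemma 2

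Write $\rho:=\mathsf N(A)$, and let $\mathcal F_j$ be generated by the first $j$ pairs $(V_i,\varepsilon_i)$. Starting from $M_0=I$ and $\Delta_0=0$, define
$$w_j:=M_{j-1}a_j,\qquad h_j:=\langle V_j,w_j\rangle,\qquad r_j:=\frac{\mathbb 1\{|h_j|\le1/2\}}{1+h_j},$$
$$M_j:=M_{j-1}-r_jw_jV_j^TM_{j-1},\qquad\Delta_j:=\Delta_{j-1}+r_jw_j\big(\varepsilon_j-\langle V_j,\Delta_{j-1}\rangle\big),$$
with the convention $0/0=0$. If all $|h_j|\le1/2$, the Sherman–Morrison formula shows that $M$ exists, $M_n=M$ and $\Delta_n=M\xi$.

The vector $w_j$ is $\mathcal F_{j-1}$-measurable. Moreover, $0\le r_j\le2$ and $|r_j-1|\le2|h_j|$. Hence $r_jV_j$ and $r_j\varepsilon_j/\sigma_j$ satisfy the tail condition of Lemma 1 with $\tau=2K$. Since $V_j$ and $\varepsilon_j$ are centered, Cauchy–Schwarz shows that their conditional means have norm at most $2\|w_j\|_2$. The last condition of (5) thus holds whenever $\sum_{j\le k}\|w_j\|_2^2\le1$.

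**Step 1: The vectors $w_j$.** Let $W_k$ be the matrix with $i$-th column $M_{\min\{k,i-1\}}a_i$. Then $W_0=A$, and the first $k$ columns of $W_{k-1}$ are $w_1,\dots,w_k$. With $\Pi_j$ the projection onto the coordinates $i>j$, we have
$$U^T(W_k-A)S=-\sum_{j\le k}(U^Tw_j)\,(r_jV_j)^T\,W_{j-1}S\,\Pi_j.$$
Consider the conditions
$$\mathsf N(W_j)\le2\rho,\qquad\mathsf N(U^TW_j)\le2\mathsf N(U^TA),\qquad\mathsf N(W_jS)\le2\mathsf N(AS).\tag{9}$$
By Lemma 1, w.h.p. every $k$ such that (9) holds for all $j<k$ satisfies
$$\mathsf N\big(U^T(W_k-A)S\big)\le C\,\mathsf N(U^TA)\,\mathsf N(AS),\tag{10}$$
as well as the three versions of (10) in which $U$, $S$ or both are replaced by the identity. When $C\rho\le1$, those three versions imply (9) for $j=k$. By induction, (9) and all four versions of (10) hold for every index.

**Step 2: The matrices $M_k$.** We have
$$(M_k-I)B=-\sum_{j\le k}w_j(r_jV_j)^TM_{j-1}B.$$
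By Lemma 1 and Step 1, w.h.p. every $k$ with $\max_{j<k}\mathsf N(M_jB)\le2\mathsf N(B)$ satisfies
$$\mathsf N\big((M_k-I)B\big)\le C\rho\,\mathsf N(B).\tag{11}$$
When $C\rho\le1$, induction gives (11) for all $k$. A second application of Lemma 1, with $x_j=U^Tw_j$, gives (3) with $M_n$ in place of $M$.

**Step 3: The truncation is inactive.** Use the vector form with $x_j=\sigma_j\|w_j\|_2\,e_j\in\mathbb R^n$, $\zeta_j=V_j$ and $B_j=w_j/\|w_j\|_2$. Here $\mathsf N([x_1,\dots,x_n])\le\mathsf N(W_nS)$. Repeating the argument without the weights $\sigma_j$, we find that w.h.p.
$$\max_j\sigma_j|h_j|\le C_1\mathsf N(AS),\qquad\max_j|h_j|\le C_1\rho\le1/2.\tag{12}$$
In particular, $M=M_n$ exists and (3) is proved.

**Step 4: The remainder.** We have
$$\Delta_k=\sum_{j\le k}\sigma_jw_j\,\frac{r_j\varepsilon_j}{\sigma_j}-\sum_{j\le k}w_j\langle r_jV_j,\Delta_{j-1}\rangle.$$
By the vector form, w.h.p. the first sum has norm at most $C_2\mathsf N(AS)$ for all $k$. The second has norm at most $C\rho\cdot2C_2\mathsf N(AS)$ whenever $\max_{j<k}\|\Delta_j\|_2\le2C_2\mathsf N(AS)$. For small $\rho$, induction gives $\max_k\|\Delta_k\|_2\le2C_2\mathsf N(AS)$.

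Now write
$$U^T(\Delta_n-\xi)=\sum_j\sigma_jU^T(w_j-a_j)\frac{\varepsilon_j}{\sigma_j}-\sum_jU^Tw_j\langle r_jV_j,\Delta_{j-1}\rangle+\sum_jU^Tw_j(r_j-1)\varepsilon_j.$$
The vector form bounds each sum by $C\mathsf N(U^TA)\mathsf N(AS)$ w.h.p. For the first sum, use (10). For the second, use (9) and the bound on $\Delta_k$.

For the third sum, (12) allows us to replace $(r_j-1)\varepsilon_j$ by
$$\zeta_j:=(r_j-1)\varepsilon_j\,\mathbb 1\{\sigma_j|h_j|\le C_1\mathsf N(AS)\}.$$
This variable satisfies $|\zeta_j|\le2C_1\mathsf N(AS)|\varepsilon_j|/\sigma_j$, and its conditional mean is at most $2\sigma_j\|w_j\|_2$ in absolute value. By (9), Lemma 1 applies with $\tau=C\mathsf N(AS)$. This proves (4). ∎

### A.3 Proof of Lemma 3

Keep the notation above and set $Y_j:=M_jB$. Since $\mathsf N(A)\le2\eta$ and $\mathsf N(B)\le2$, the bounds (10)–(12) give w.h.p., for all $j$,
$$\sum_{i\le j}\|w_i\|_2^2\le\|A\|_F^2+C\eta^3,\qquad\sqrt t\,\|w_j\|_2\le C\eta^2,\tag{13}$$
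$$\|Y_j\|_F^2\le\|B\|_F^2+C\eta,\qquad\sqrt t\,\|Y_j\|_{\rm op}\le C\eta,\tag{14}$$
and also $r_j^2\le1+C\eta$. The second claim of the lemma follows from (14).

Expanding the recursion $Y_j=Y_{j-1}-r_jw_jV_j^TY_{j-1}$ gives
$$\|Y_n\|_F^2-\|B\|_F^2=-2\sum_j\langle r_jV_j,Y_{j-1}Y_{j-1}^Tw_j\rangle+\sum_jr_j^2\|w_j\|_2^2\,q_j,\qquad q_j:=\|Y_{j-1}^TV_j\|_2^2.$$

For the first sum, use the vector form with the scalars $x_j=\|w_j\|_2$ and the vectors $B_j=Y_{j-1}Y_{j-1}^Tw_j/\|w_j\|_2$. We may take $\alpha=C\sqrt t\,\eta$ and $\beta=C\eta^2/t$, so the sum is at most $C\eta^3$ in absolute value w.h.p.

For the second sum, stop just before the first $j$ at which (13) fails at $j$ or (14) fails at $j-1$. This rule is predictable. Before stopping, $q_j$ has conditional mean $\bar q_j\le\|Y_{j-1}\|_F^2$ and conditional $\psi_1$-norm at most $K^2\|Y_{j-1}\|_F^2\le C$.

Put $s:=t/\eta^3$. By (13), we have $s\|w_j\|_2^2\le C\eta$ and $s^2\sum_j\|w_j\|_2^4\le Ct$. For small $\eta$, the sub-exponential moment bound gives
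$$\mathbb E\big[\exp\{s\|w_j\|_2^2(q_j-\bar q_j)\}\,\big|\,\mathcal F_{j-1}\big]\le\exp(Cs^2\|w_j\|_2^4).$$
Markov's inequality for the resulting supermartingale yields $\sum_j\|w_j\|_2^2(q_j-\bar q_j)\le Ct/s=C\eta^3$ w.h.p. The second sum is therefore at most
$$(1+C\eta)\big\{(\|A\|_F^2+C\eta^3)(\|B\|_F^2+C\eta)+C\eta^3\big\}\le\|A\|_F^2\|B\|_F^2+C\eta^3.\qquad∎$$

### A.4 Extension to two moments

Redefine $\mathsf N(Y):=e^{t/2}\|Y\|_F$. With this norm, Lemma 1 holds when the $\psi_2$-norm is replaced by the $L^2$-norm; see Appendix C.

The proof of Lemma 2 used (A2) only to verify the tail condition of Lemma 1. The same pointwise bounds verify its $L^2$ version under (A1). That proof also used only three properties of the norm $\mathsf N$:

- it does not increase when columns are deleted or set to zero;
- on vectors, it is a fixed multiple of $\|\cdot\|_2$;
- it does not increase when a matrix is replaced by the diagonal matrix of its column norms.

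The new norm has all three. Hence (4) holds with probability at least $1-Ce^{-t}$ whenever $e^t\chi_n\le c$, with universal constants. Taking $e^t=C/\delta$ proves Theorem 2. ∎

## B Proof for confidence interval guarantees

We prove Corollary 1. Normalize so that $\Omega=I$, $\max_i\sigma_i=1$ and $\|A^Tu\|_2=1$. Put
$$b_i:=\langle u,a_i\rangle,\qquad\widehat\Delta:=M\xi,\qquad\omega:=\chi_n+\ell_n.$$
Then $\sum_ib_i^2=1$, $b_i^2\le\ell_n$ and $\omega\ge1/n$. We may assume that $\omega$ is below a small constant. The bounds (3) and (4) are then available for all $1\le t\le T:=2\log(en)$, also after deleting a column of $A$.

**Residuals.** Fix $i$. Let $M_{-i}$ and $\Delta_{-i}$ be the versions of $M$ and $\widehat\Delta$ with column $i$ deleted, and let $h:=\langle V_i,M_{-i}a_i\rangle$. The Sherman–Morrison formula gives
$$\langle V_i,\widehat\Delta\rangle=\frac{\langle V_i,\Delta_{-i}\rangle+h\varepsilon_i}{1+h}.$$
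By (3), (4) and (6), w.h.p. $\|M_{-i}a_i\|_2\le C\|a_i\|_2$ and $\|\Delta_{-i}\|_2\le C\sqrt{t\chi_n}$. Both vectors are independent of $(V_i,\varepsilon_i)$. Hence w.h.p. $|h|\le C\sqrt{t\lambda_n}\le1/2$ and $|\langle V_i,\widehat\Delta\rangle|\le Ct\sqrt{\chi_n}$.

Next, (4) with $U=\pi_i$ and (6) give $|\langle\pi_i,\widehat\Delta\rangle|\le C\sqrt{t\ell_n}$. Using also (3) with $U=u$ and $B=a_i$, we obtain w.h.p.
$$|\langle X_i,\widehat\Delta\rangle|\le Ct\sqrt\omega,\qquad|\widehat\varepsilon_i|\le Ct,\qquad|u^T(M-I)a_i|\le C\sqrt t\,\|a_i\|_2.$$

**Studentization.** Define $f_0:=u^T(\widehat\Delta-\xi)$ and, for $i\ge1$,
$$f_i:=(u^TMa_i)\widehat\varepsilon_i-b_i\varepsilon_i=\{u^T(M-I)a_i\}\widehat\varepsilon_i-b_i\langle X_i,\widehat\Delta\rangle.$$
The statistic in the corollary equals
$$\frac{\sum_{i=1}^nb_i\varepsilon_i+f_0}{\{\sum_{i=1}^n(b_i\varepsilon_i+f_i)^2\}^{1/2}}.$$
Set $p_0:=\omega$ and $p_i:=\|a_i\|_2^2+\omega b_i^2$, so that $\sum_{i=0}^np_i\le3\omega$. For each $i\ge0$ and $t\in[1,T]$, the bounds above and (4) give $f_i^2\le Ct^3p_i$ with probability at least $1-Ce^{-t}$.

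Let $\mathcal E$ be the event that $M$ exists and that $f_i^2\le CT^3p_i$ for all $i$. A union bound gives $\mathbb P(\mathcal E^c)\le C/n$. Integrating the tails up to $T$ gives $\mathbb E[\mathbb 1_{\mathcal E}\sum_{i=0}^nf_i^2]\le C\omega$.

Let $s^2:=\sum_ib_i^2\sigma_i^2\in[K^{-2},1]$. By (A2), $\mathbb E(\sum_ib_i^2\varepsilon_i^2-s^2)^2\le C\ell_n$. Markov's inequality now shows that, outside an event of probability $C\omega^{1/3}$, we have $|f_0|\le\omega^{1/3}$ and the denominator lies within $C\omega^{1/3}$ of $s$.

By the Berry–Esseen theorem, the Kolmogorov distance between $\sum_ib_i\varepsilon_i/s$ and $N(0,1)$ is at most $C\sum_i|b_i|^3\le C\sqrt{\ell_n}$. The claim follows, since $\sup_x|\Phi((1+a)x+a')-\Phi(x)|\le C(|a|+|a'|)$ for $|a|\le1/2$. ∎

## C An auxiliary martingale inequality

We prove Lemma 1. By scaling, take $\alpha=\beta=\tau=1$. The conditions (5) are predictable, and once they fail they fail for all later $k$. Setting $x_j$, $B_j$ and $\zeta_j$ to zero from the first failure onward, we may assume that they always hold.

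The conditional means contribute
$$\Big\|\sum_{j\le k}x_jm_j^TB_j\Big\|_F\le t^{-1/2}\sum_j\|x_j\|_2\|m_j\|_2\le t^{-1/2},$$
and so their contribution has $\mathsf N$-norm at most $2$.

It remains to bound $T_k:=\sum_{j\le k}x_j(\zeta_j-m_j)^TB_j$. There is a universal $c_0$ such that, for every fixed matrix $Y$,
$$\exp\Big\{\langle Y,T_k\rangle-c_0\sum_{j\le k}\|B_jY^Tx_j\|_2^2\Big\}$$
is a nonnegative supermartingale starting at one. So is its average over any fixed law $\mu_0$ for $Y$. By Ville's inequality, this average stays below $e^t$ with probability at least $1-e^{-t}$. On that event, the Donsker–Varadhan inequality gives, for all $k$ and all laws $\mu$ with finite second moments,
$$\mathbb E_\mu\langle Y,T_k\rangle\le c_0\,\mathbb E_\mu\sum_{j\le k}\|B_jY^Tx_j\|_2^2+\operatorname{KL}(\mu\,\|\,\mu_0)+t.\tag{15}$$

**Frobenius norm.** Let $\mu$ be the law of $tY_0+\sqrt t\,G$, where $\|Y_0\|_F=1$ and $G$ has independent standard normal entries. Let $\mu_0$ be the law of $\sqrt t\,G$. The divergence is $t/2$, and the expected sum in (15) equals
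$$t^2\sum_j\|B_jY_0^Tx_j\|_2^2+t\sum_j\|B_j\|_F^2\|x_j\|_2^2\le1+t.$$
Maximizing over $Y_0$ gives $\|T_k\|_F\le2c_0+3/2$.

**Spectral norm.** Let $\mu$ be the law of $\sqrt t\,(\sqrt t\,v+g)(\sqrt t\,v'+g')^T$, where $v,v'$ are unit vectors and $g,g'$ are independent standard normal vectors. Let $\mu_0$ be the law of $\sqrt t\,gg'^T$. The divergence is at most $t$, and the expected sum equals
$$t\sum_j\big(t\langle v,x_j\rangle^2+\|x_j\|_2^2\big)\big(t\|B_jv'\|_2^2+\|B_j\|_F^2\big)\le t.$$
The left side of (15) is $t^{3/2}v^TT_kv'$, so $\sqrt t\,\|T_k\|_{\rm op}\le c_0+2$. A union bound over the two choices of $\mu_0$ completes the proof. ∎

**The two-moment version.** Now let $\mathsf N(Y)=e^{t/2}\|Y\|_F$, and assume only that $\mathbb E[\langle v,\zeta_j\rangle^2\mid\mathcal F_{j-1}]\le\tau^2$. After the same reductions, the conditional means contribute at most $e^{-t}$ in Frobenius norm, and $\mathbb E\|T_n\|_F^2\le e^{-2t}$. Doob's inequality gives $\max_k\mathsf N(T_k)\le1$ with probability at least $1-e^{-t}$. ∎

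## D Analysis of the hard ensembles

We prove Proposition 1, using the notation of Appendix A without normalizing $\Omega$.

**Part (a).** For any matrix $Y$ and a standard normal vector $g$, there is a universal $c_1\in(0,1)$ such that
$$\mathbb P\{\|Yg\|_2\ge\mathsf N(Y)/4\}\ge c_1e^{-t/2}.\tag{16}$$
If $\|Y\|_F\ge\sqrt t\|Y\|_{\rm op}$, this follows from the Paley–Zygmund inequality. Otherwise, project onto the top singular direction.

Let $\nu:=\|\Omega^{1/2}\xi\|_2$. We may assume that $\nu>0$ almost surely, since otherwise the claim is trivial. Given $\xi$, the variables $g_i:=\langle V_i,\xi\rangle/\nu$ are independent standard normals, and
$$(M-I)\xi=-ME\xi=-\nu\,MAg.$$

Apply Theorem 1 conditionally on $\xi$, with noise $g_i$ and at level $t+\log(2/c_1)$. Outside an event of probability $c_1e^{-t}/2$, we obtain
$$\|U^T(M-I)Ag\|_2\le C\,\mathsf N(U^TA)\sqrt{\chi_n+t\lambda_n}\le\mathsf N(U^TA)/8.$$
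By (16), it follows that $\|U^TMAg\|_2\ge\mathsf N(U^TA)/8$ with conditional probability at least $c_1e^{-t/2}/2$. Again by (16), $\nu\ge\mathsf N(\Omega^{1/2}AS)/4$ with probability at least $c_1e^{-t/2}$. Multiplying these bounds proves the claim.

**Part (b).** Here $E$ has independent $N(0,\chi/d)$ entries, and $\sqrt n\,\xi\sim N(0,I)$ is independent of $E$. Thus, for every $z>0$,
$$v_d=\|M^Te_1\|_2^2\ge e_1^TR_ze_1,\qquad R_z:=\{(I+E)^T(I+E)+zI\}^{-1}.$$
The law of $R_z$ is invariant under orthogonal conjugation, and $\|R_z\|_{\rm op}\le1/z$. Hence $e_1^TR_ze_1-d^{-1}\operatorname{tr}R_z\to0$ in probability.

We now use Theorem 1.1 of Dozier and Silverstein [DS07], for square matrices with identity signal and noise variance $\chi$. It shows that $d^{-1}\operatorname{tr}R_z$ converges to a deterministic $m(z)>0$ satisfying
$$\frac{m(z)}{1+\chi m(z)}+z\,m(z)\{1+\chi m(z)\}=1.$$
As $z\downarrow0$, the function $m(z)$ increases to a limit $m_0$. If $m_0$ is finite, then $m_0=1+\chi m_0$, which forces $\chi<1$ and $m_0=1/(1-\chi)$. In all cases $m_0\ge1/(1-\chi)_+$, and the claim follows.

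**Part (c).** Here $\sqrt n(\widehat\theta-\theta^*)=g/(1+\sqrt{\lambda_n}\,g')$ for independent standard normals $g,g'$. On $[-1,1]$, the denominator has density at least $(2\pi)^{-1/2}e^{-2/\lambda_n}\ge(2\pi)^{-1/2}e^{-t/2}$. Its absolute value is therefore at most $e^{-t/2}$ with probability at least $ce^{-t}$. Intersecting with the independent event $\{|g|\ge1\}$ completes the proof. ∎
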